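# On the Dimension of Chattering in SARSA with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When linear SARSA fails to converge, its weights keep moving inside a bounded region. Existing guarantees enclose that region in a ball. We ask for its dimension. The answer is governed by one number $\Lambda$, proportional to the squared product of the policy's Lipschitz constant and the reward scale, divided by the smallest eigenvalue of the feature covariance.

For every continuously differentiable policy improvement operator, projected SARSA converges to a deterministic set of box-counting dimension at most $10\Lambda$. It does so at the usual stochastic approximation rate, with no error floor and no smallness condition. The bound is tight in order: a single run of softmax SARSA can fill a torus of dimension proportional to $\min\{\Lambda,K\}$, where $K$ is the number of features. Differentiability is essential. With an operator that is only Lipschitz, as earlier analyses allow, a single run can fill a set of dimension $K/30$ while $\Lambda$ stays bounded.

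## 1. Introduction

SARSA (Rummery & Niranjan, 1994) learns action values while acting with a policy computed from its current estimate. The map from estimates to policies is the *policy improvement operator*. With linear function approximation, this feedback can make the weights oscillate indefinitely, a behavior called chattering (Gordon, 1996).

Two kinds of guarantees are available. The first rules chattering out by requiring the operator to have a small Lipschitz constant (Perkins & Precup, 2003; Melo et al., 2008; Zou et al., 2019; Kim & Laber, 2026). The second allows chattering and confines it. Gordon (2001) obtains a bounded region when the policy is frozen during each episode. Zhang, Tachet des Combes and Laroche (2023) treat per-step policy updates. When the product of the Lipschitz constant and the reward magnitude is small, they prove a rate of convergence to a ball, which can be a small part of the ball used for projection.

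A ball does not distinguish weights that circle along one closed curve from weights that wander in all $K$ directions. We therefore ask: *in how many dimensions can SARSA chatter?* We have not found this question in the literature. We answer it in terms of a number $\Lambda$ defined in (3).

1. For continuously differentiable operators, including softmax, the dimension is at most $10\Lambda$, and we give the rate of convergence to a set of that dimension (Theorem 4.5).
2. Softmax SARSA attains a dimension of order $\min\{\Lambda,K\}$ (Theorem 6.1).
3. For Lipschitz operators, SARSA converges to a point when $\Lambda\le 1/10$ (Proposition 4.6). Once $\Lambda$ exceeds a constant independent of $K$, the dimension can be $K/30$ (Theorem 6.2).

| | Gordon | Zou et al.; Kim & Laber | Zhang et al. | Theorem 4.5 |
|---|---|---|---|---|
| limit | bounded region | point | ball | set of dimension $\le10\Lambda$ |
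| operator | $\epsilon$-greedy | Lipschitz | Lipschitz | Lipschitz and $C^1$ |
| per-step policy updates | no | yes | yes | yes |
| smallness condition | no | yes | yes | no |
| rate | no | yes | yes | yes |

*Table 1. Guarantees for linear SARSA.*

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm. Consider a finite MDP with transition kernel $p$, rewards $|r(s,a)|\le r_{max}$, discount factor $\gamma\in[0,1)$ and features $x(s,a)\in\mathbb R^K$. Let $\mathcal Y$ be the set of transitions $y=(s,a,s',a')$ with $p(s'|s,a)>0$. With $x=x(s,a)$ and $x'=x(s',a')$, the temporal difference (TD) error and the update direction are
$$\delta(w,y)=r(s,a)+\gamma x'^\top w-x^\top w,\qquad H(w,y)=\delta(w,y)\,x .$$

Let $B$ be the closed ball of radius $C_\Gamma<\infty$ around the origin, and let $\Gamma$ be the projection onto $B$. Starting from $w_0\in B$, projected SARSA draws $A_{t+1}\sim\pi_{w_t}(\cdot|S_{t+1})$, sets $Y_t=(S_t,A_t,S_{t+1},A_{t+1})$, and updates
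$$w_{t+1}=\Gamma\big(w_t+\alpha_tH(w_t,Y_t)\big),\qquad \alpha_t=\frac{c_\alpha}{(t_0+t)^{\epsilon_\alpha}} .\tag{1}$$
Throughout, $c_\alpha>0$, $\epsilon_\alpha\in(0,1]$ and $t_0\ge1$. The main example of an operator is the $\epsilon$-softmax policy with temperature $\iota$,
$$\pi_w(a|s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp(x(s,a)^\top w/\iota)}{\sum_b\exp(x(s,b)^\top w/\iota)} .$$

The *chattering set* $\Omega$ of a run is the set of accumulation points of $\{w_t\}$. If $N(F,\rho)$ is the least number of balls of radius $\rho$ covering $F$, the upper box-counting dimension of $F$ is
$$\dim_BF=\limsup_{\rho\to0}\frac{\log N(F,\rho)}{\log(1/\rho)} .$$
It is at least the Hausdorff dimension $\dim_HF$. Our upper bounds concern $\dim_B$ and our lower bounds concern $\dim_H$.

## 3. Stochastic Approximation without Contraction

We first study (1) for a general finite set $\mathcal Y$ and a general function $H$.

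**Assumption 3.1** (Markovian noise). There are ergodic transition matrices $\{P_w\}_{w\in B}$ and a filtration $\{\mathcal F_t\}$ such that $(w_t,Y_{t-1})$ is $\mathcal F_t$-measurable and $\Pr(Y_t=y\mid\mathcal F_t)=P_{w_t}(Y_{t-1},y)$. Both $P_w$ and $H(w,y)$ are Lipschitz in $w\in B$.

Let $\mu_w$ be the stationary distribution of $P_w$, and let $\mathbb E_w$ denote expectation over $Y\sim\mu_w$. Define
$$h(w)=\mathbb E_wH(w,Y),\qquad Z_w=\sum_{k\ge0}\big(P_w^k-\mathbf 1\mu_w^\top\big),\qquad \nu_w=Z_wH(w,\cdot).$$
Then $\nu_w$ solves the Poisson equation $\nu_w-P_w\nu_w=H(w,\cdot)-h(w)$. The entries of $\mu_w$ and $Z_w$ are rational functions of $P_w$ with no poles at ergodic matrices. Hence all these objects are bounded and Lipschitz on $B$.

**Assumption 3.2** (Invariance). Solutions of $\dot w=h(w)$ that start in $B$ remain in $B$. We denote the flow by $\phi_\tau$.

**Assumption 3.3** (Local covering). There are $T,\beta,\rho_0>0$ and $N\ge1$ with the following property, where $\theta=e^{-\beta T}$. For every $w\in B$ and $\rho\le\rho_0$, the image under $\phi_T$ of $\{v\in B:\|v-w\|\le\rho\}$ is covered by at most $N$ balls of radius $\theta\rho/2$.

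A contracting flow has $N=1$. Larger $N$ allows unstable directions and cycles.

**Theorem 3.4.** *Under Assumptions 3.1–3.3 there is a deterministic compact set $\mathcal M\subseteq B$, independent of $w_0$ and of the learning rates, such that*
$$\dim_B\mathcal M\le\frac{\log N}{\beta T},\qquad \operatorname{dist}(w_t,\mathcal M)\to0\ \text{ a.s.},\qquad \mathbb E\operatorname{dist}(w_t,\mathcal M)^2=O(\alpha_t^b).$$
*Here $b=1$ if $\epsilon_\alpha<1$. If $\epsilon_\alpha=1$, then $b$ is any number in $(0,1]$ smaller than $2\beta c_\alpha$.*

The proof is in Appendix A. The set $\mathcal M$ is built from approximate orbits of the flow, so that the distance to it is controlled linearly by the recent noise.

## 4. SARSA with Linear Function Approximation

The first three assumptions are those of Zhang et al. (2023).

**Assumption 4.1** (Lipschitz continuity). Each $\pi_w(a|s)$ is $L_\pi$-Lipschitz in $w$.

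**Assumption 4.2** (Uniform ergodicity). Every policy in the closure of $\{\pi_w\}$ gives all actions positive probability and induces an ergodic chain.

**Assumption 4.3** (Linear independence). The features span $\mathbb R^K$.

Let $P_w$ be the transition matrix of $\{Y_t\}$ under the fixed policy $\pi_w$. Our bound involves four quantities.

- **Sensitivity.** $L$ is a common Lipschitz constant of the functions $\ell_y(w)=\log\pi_w(a'|s')$. One can take $L=L_\pi/\inf\pi_w(a|s)$. For $\epsilon$-softmax one can take $L=2\max\|x(s,a)\|/\iota$, regardless of $\epsilon$.
- **Reward scale.** $\sigma>0$ is any number such that some $v_0\in\mathbb R^K$ satisfies $\mathbb E_w\delta(v_0,Y)^2\le\sigma^2$ for all $w$. With $v_0=0$, any bound on the root-mean-square reward qualifies, in particular $r_{max}$.
- **Conditioning.** Let $\Sigma_w=\mathbb E_w[xx^\top]$, and let $\lambda_j>0$ be the infimum over $w$ of its $j$-th smallest eigenvalue. Put $\eta_j=(1-\gamma)\lambda_j$. Then $\eta_1$ is the constant $\eta$ of Zhang et al.
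- **Mixing.** $\kappa$ is the supremum over $w$ of the norm of $Z_w$ on $L^1(\mu_w)$. If $\hat P_w$ is the time reversal of $P_w$, then
$$\kappa=\sup_{w,y'}\sum_y\frac{\mu_w(y)|Z_w(y,y')|}{\mu_w(y')}\le\sup_{w,y'}\sum_{k\ge0}\big\|\hat P_w^k(y',\cdot)-\mu_w\big\|_1 .\tag{2}$$
So $\kappa$ is at most a constant times the mixing time of the reversed chain.

Define
$$\Lambda_j=\frac{\kappa^2L^2\sigma^2}{(1-\gamma)^2\eta_j},\qquad \Lambda=\Lambda_1 .\tag{3}$$
These numbers do not change when all features are multiplied by a constant and the policy is kept the same function of the action values. We therefore do not normalize the features.

**Assumption 4.4** (Projection radius). $C_\Gamma\ge r_{max}/\big((1-\gamma)\sqrt{\lambda_1}\big)$.

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold and let $\pi_w$ be continuously differentiable in $w$. For each $j\in\{1,\dots,K\}$ there is a deterministic compact set $\mathcal M$ with*
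$$\dim_B\mathcal M\le2(j-1)+10\Lambda_j$$
*such that $\Omega\subseteq\mathcal M$ almost surely and*
$$\mathbb E\operatorname{dist}(w_t,\mathcal M)^2=\begin{cases}O(t^{-\epsilon_\alpha}),&\epsilon_\alpha\in(0,1),\\[2pt] O\big(t^{-\min\{1,\;\eta_jc_\alpha/3\}}\big),&\epsilon_\alpha=1.\end{cases}\tag{4}$$
*In particular, $\dim_B\Omega\le10\Lambda$ almost surely.*

For small $\Lambda$, the same estimates reduce to a standard contraction argument, which needs no derivative.

**Proposition 4.6.** *Let Assumptions 4.1–4.4 hold and let $\Lambda\le1/10$. Then $h$ has a unique zero $w_*$ in $B$, the iterates converge to it almost surely, and (4) holds with $j=1$ and $\mathcal M=\{w_*\}$.*

Both statements are proved in Appendix B.

**Significance of Theorem 4.5.** The theorem describes what happens beyond the contraction threshold. Suppose that $\gamma$ and $\kappa$ are fixed and that the features are bounded and well spread, so that $\lambda_1\asymp1/K$. Then $\Lambda\asymp K(L\sigma)^2$. Proposition 4.6 applies up to $L\sigma\asymp K^{-1/2}$. From there up to $L\sigma\asymp1$, SARSA may chatter, but only in a fraction $O((L\sigma)^2)$ of the available dimensions. Theorem 6.1 attains this fraction throughout the range.

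Two refinements come with the statement. The choice of $j$ shows that a few badly conditioned feature directions cost only two dimensions each. The choice of $v_0$ shows that large rewards are harmless if a single weight vector makes the TD errors small.

**Limitation of Theorem 4.5.** The dimension bound is informative only when it is below $K$. It describes small scales: the prefactors in (4) and in the covering numbers depend on the instance, including $K$ and $C_\Gamma$. We have not optimized the numerical constants or the power of $1-\gamma$. The theorem does not cover $\epsilon$-greedy policies, and it says nothing about the return of the policies visited.

## 5. Related Work

**Comparison with Zhang et al. (2023).** They assume $L_w=O(L_\pi r_{max})<1$ and bound $\mathbb E\|w_t-w_*\|$ by a vanishing term plus a radius that grows linearly with $C_\Gamma$. Theorem 4.5 needs no such assumption, and its dimension bound does not involve $C_\Gamma$. The square root of (4) has the exponents of their vanishing term without the logarithms. In exchange we assume differentiability, which Theorem 6.2 shows is unavoidable. Assumption 4.4 replaces their lower bound on $C_\Gamma$, which is also proportional to $r_{max}$.

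Meyn (2024) and Liu et al. (2025) prove that linear Q-learning with suitable softmax exploration approaches a bounded set. Mehta and Meyn (2026) exhibit multiple equilibria for that algorithm and point out that periodic or more complex behavior is possible with two or more features. Gopalan and Thoppe (2022) describe $\epsilon$-greedy methods by differential inclusions. To our knowledge, none of these works bounds the dimension of the limit set.

Bounding dimension through the contraction of volumes is due to Douady and Oesterlé (1980). Combining a trace estimate with a time-averaged energy inequality is the method of Constantin, Foias and Temam (1985) for the Navier–Stokes equations. Our set $\mathcal M$ adapts the covering construction of exponential attractors (Eden et al., 1994; Efendiev et al., 2000) to noisy orbits. We handle the noise by the Poisson equation (Benveniste et al., 1990) and by viewing the iterates as a pseudo-trajectory (Benaïm, 1999). The step specific to SARSA is the trace estimate in Lemma D.3.

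For stochastic gradient descent, Dereich and Kassing (2019) give rates of convergence to stable manifolds, and Camuto et al. (2021) study the dimension of invariant measures under constant learning rates. Theorem 6.2 is in the spirit of Kaufman's (1979) Cantor-set construction, where a restriction on derivatives also fails to control dimension.

## 6. Diagnostic MDPs

Both lower bounds use *hub MDPs*. There are two actions, $+$ and $-$, which do not affect transitions. The hub state has zero features and zero reward. From the hub, the chain stays with probability $1/2$ and moves to leaf $i$ with probability $p_i/2$, where the weights $p_i>0$ sum to one. Every leaf returns to the hub.

The stationary probability of leaf $i$ is $p_i/3$, so for every $\gamma$,
$$h(w)=\frac13\sum_ip_i\sum_{a}\pi_w(a|i)\big(r(i,a)-x(i,a)^\top w\big)x(i,a).\tag{5}$$
The state chain is reversible and enters the hub with probability at least $1/2$ from every state. Under a fixed policy, actions are independent given the states. The $k$-th summand on the right of (2) is therefore at most $2$ for $k\le1$ and at most $2\cdot2^{-(k-1)}$ for $k\ge2$. Hence $\kappa\le6$.

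In both theorems, $\gamma\in[0,1)$ and $c_\alpha>0$ are arbitrary, and $C_\Gamma$ is any radius allowed by Assumption 4.4.

**Theorem 6.1.** *Fix $\epsilon\in(0,1)$. For all integers $m\ge1$ and $K\ge2m$, there is a hub MDP with $K$ features on which the $\epsilon$-softmax operator with $\iota=1$ satisfies Assumptions 4.1–4.3 with $\Lambda\le Cm$, where $C$ depends only on $\gamma$ and $\epsilon$. For every $\epsilon_\alpha$ and Lebesgue-almost every $w_0\in B$,*
$$\Pr(\Omega\text{ contains an embedded }m\text{-dimensional torus})\to1\quad\text{as }t_0\to\infty .$$

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. For every $K\ge100$, there are a hub MDP with $K$ features, an operator and an initial weight $w_0$ that satisfy Assumptions 4.1–4.3 with $\Lambda\le C/(1-\gamma)^3$ and, for $\epsilon_\alpha=1$,*
$$\Pr(\dim_H\Omega\ge K/30)\to1\quad\text{as }t_0\to\infty .$$

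The proofs are in Appendix C. For fixed $\gamma$, $K\ge100$ and $\Lambda$ above a constant, the worst-case dimension is thus $\Theta(\min\{\Lambda,K\})$ for continuously differentiable operators and $\Theta(K)$ for Lipschitz ones.

The operator in Theorem 6.2 is artificial, and its purpose is to show what Assumption 4.1 permits. It uses a fractal tree on which the difference of any two points is spread over many coordinates. On that tree, each coordinate function has Lipschitz constant $O(K^{-1/2})$. An insensitive policy can therefore hold the weights anywhere on the tree and steer them slowly along it.

## 7. Conclusion

We determined the worst-case dimension of SARSA's chattering up to factors depending only on the discount. For smooth operators it grows linearly with $\Lambda$ until it reaches the number of features. For Lipschitz operators it passes from zero to a constant fraction of $K$ within a bounded range of $\Lambda$. The sharp dependence on $\gamma$ remains open, as does the dimension of chattering under $\epsilon$-greedy policies.

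## A. Proofs of Section 3

Below, $C$ denotes constants that may change between lines. Put $\tau_t=\sum_{i<t}\alpha_i$. For $\tau\in[\tau_t,\tau_{t+1})$, set $\bar w(\tau)=w_t$ and $\bar\alpha(\tau)=\alpha_t$. The deviation from the flow over one window of length $T$ is
$$e(\tau)=\|\bar w(\tau+T)-\phi_T(\bar w(\tau))\| .$$
Lemma D.1 bounds this deviation.

### A.1. Proof of Theorem 3.4

**The set.** Let $\rho_i=\rho_0\theta^i$. Let $U_i$ consist of the endpoints $u_i$ of all sequences $u_0,\dots,u_i\in B$ with
$$\|u_k-\phi_T(u_{k-1})\|\le\rho_k/2\qquad(1\le k\le i).$$
Then $U_0=B$. Deleting the first term of a sequence shows that $U_{i+1}\subseteq U_i$.

Cover $B$ by $N_0$ closed balls of radius $\rho_0$. Centers of covering balls can always be moved into $B$ by applying $\Gamma$. Every point of $U_{i+1}$ lies within $\rho_{i+1}/2$ of $\phi_T(U_i)$. By Assumption 3.3 and induction, $U_i$ is therefore covered by at most $N_0N^i$ closed balls of radius $\rho_i$.

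Form $F_i$ by choosing one point of $U_i$ from each of these balls that meets $U_i$. Every point of $U_i$ is then within $2\rho_i$ of $F_i$. Let $\mathcal M$ be the closure of $\bigcup_iF_i$. Since
$$\mathcal M\subseteq F_0\cup\dots\cup F_{i-1}\cup\overline{U_i},$$
we have $N(\mathcal M,\rho_i)\le(i+1)N_0N^i$. This proves the dimension bound.

**Approximate orbits.** Take any $v_0,\dots,v_n\in B$, and put
$$e_k=\|v_k-\phi_T(v_{k-1})\|,\qquad \varepsilon=\max\Big\{\rho_n,\ 2\max_{k}\theta^{n-k}e_k\Big\}.$$
We claim that $\operatorname{dist}(v_n,\mathcal M)\le2\varepsilon/\theta$. If $\varepsilon>\rho_0$, this follows from $v_n\in U_0$. Otherwise choose $i\le n$ with $\rho_{i+1}<\varepsilon\le\rho_i$. For $1\le k\le i$,
$$e_{n-i+k}\le\theta^{k-i}\varepsilon/2\le\rho_k/2 .$$
Hence $v_n\in U_i$, and $\operatorname{dist}(v_n,\mathcal M)\le2\rho_i\le2\varepsilon/\theta$.

Applying the claim with $n=\lfloor\tau_t/T\rfloor$ and $v_k=\bar w(\tau_t-(n-k)T)$ gives
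$$\operatorname{dist}(w_t,\mathcal M)\le C\theta^n+C\sum_{k=1}^n\theta^ke(\tau_t-kT).\tag{6}$$

**Convergence.** The function $e$ is bounded, and by Lemma D.1 it tends to zero almost surely. So (6) gives almost sure convergence.

For the rate, note that $\log(\alpha_i/\alpha_{i+1})\le\epsilon_\alpha/(t_0+i)$. The right side equals $\alpha_i/c_\alpha$ if $\epsilon_\alpha=1$, and it is $o(\alpha_i)$ otherwise. By the choice of $b$, there is $\beta'\in(0,\beta)$ with
$$\bar\alpha(\tau)^{b/2}\le Ce^{\beta'(\tau_t-\tau)}\alpha_t^{b/2}\qquad(0\le\tau\le\tau_t).$$
Taking $\tau=0$ gives $\theta^n\le C\alpha_t^{b/2}$. By Lemma D.1 and $\bar\alpha\le C\bar\alpha^b$, the $k$-th summand in (6) has $L^2$ norm at most $Ce^{-(\beta-\beta')kT}\alpha_t^{b/2}$. Minkowski's inequality completes the proof. ∎

## B. Proofs of Section 4

Assumption 3.1 holds for SARSA, with $Y_{-1}$ any transition ending in $(S_0,A_0)$. Let $A_w=\mathbb E_w[x(\gamma x'-x)^\top]$. Under $\mu_w$ the vectors $x$ and $x'$ have the same law. As in Tsitsiklis and Van Roy (1997), Cauchy–Schwarz gives
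$$u^\top A_wu\le-(1-\gamma)u^\top\Sigma_wu\qquad(u\in\mathbb R^K).\tag{7}$$
Therefore
$$\langle w,h(w)\rangle\le r_{max}(w^\top\Sigma_ww)^{1/2}-(1-\gamma)w^\top\Sigma_ww .$$
By Assumption 4.4, this is nonpositive for $\|w\|\ge C_\Gamma$. So Assumption 3.2 holds.

### B.1. Proof of Theorem 4.5

We verify Assumption 3.3 with $\beta=\eta_j/4$. Put $d=j-1+5\Lambda_j$. Choose $T$ large enough for Lemma D.3 and for $\theta=e^{-\beta T}\le1/24$.

The field $h$ is continuously differentiable. By Lemma D.2, its Jacobian on $B$ is
$$\nabla h(w)=A_w+\mathbb E_w\big[\nu_w(Y)\nabla\ell_Y(w)^\top\big].$$
Thus, for every orthogonal projector $Q$,
$$\operatorname{tr}(Q\nabla h(w))\le G(w,Q):=\operatorname{tr}(QA_w)+L\,\mathbb E_w\|Q\nu_w(Y)\| .$$

We use Liouville's formula (Temam, 1997, Chapter V). If $z_1,\dots,z_m$ are independent solutions of $\dot z=\nabla h(\phi_\tau(w))z$, the logarithm of the $m$-volume they span has derivative $\operatorname{tr}(Q\nabla h)$, where $Q$ projects onto their span. By Lemma D.3, the singular values $\chi_1\ge\dots\ge\chi_K$ of $\nabla\phi_T(w)$ therefore satisfy
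$$\chi_1\cdots\chi_m\le e^{\eta_jT(d-m)/2}=\theta^{2(m-d)}\qquad(w\in B,\ 1\le m\le K).$$

Let $\mathcal E$ be the image of the unit ball under $\nabla\phi_T(w)$, and let $m$ be the number of singular values exceeding $\theta/8$. If $m=0$, one ball of radius $\theta/4$ covers $\mathcal E$. Otherwise $\mathcal E$ lies within $\theta/8$ of its section $\mathcal E'$ along the $m$ longest axes. Take a maximal $\theta/8$-separated subset of $\mathcal E'$. The open $m$-dimensional balls of radius $\theta/16$ around its points are disjoint and lie in $\frac32\mathcal E'$. Comparing volumes, the subset has at most
$$(24/\theta)^m\chi_1\cdots\chi_m\le(24\theta)^m\theta^{-2d}\le\theta^{-2d}$$
points. In both cases, $\mathcal E$ is covered by at most $N=\theta^{-2d}$ balls of radius $\theta/4$.

Since $\nabla\phi_T$ is uniformly continuous on the convex set $B$, there is $\rho_0>0$ such that
$$\|\phi_T(v)-\phi_T(w)-\nabla\phi_T(w)(v-w)\|\le\theta\|v-w\|/4$$
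whenever $v,w\in B$ and $\|v-w\|\le\rho_0$. This proves Assumption 3.3. Theorem 3.4 now gives $\dim_B\mathcal M\le2d$ and the convergence claims, with $b=\min\{1,\eta_jc_\alpha/3\}$ when $\epsilon_\alpha=1$. ∎

### B.2. Proof of Proposition 4.6

Take $j=1$ and keep $T$, $\theta$ and $G$ as above. Let $w(\tau)$ and $w(\tau)+z(\tau)$ be distinct solutions in $B$, and put $Q=zz^\top/\|z\|^2$. Lemma D.2 gives
$$\frac{d}{d\tau}\log\|z\|\le G(w,Q)+C\|z\| .$$
On $[0,T]$, Grönwall's inequality gives $\|z\|\le C\|z(0)\|$. Lemma D.3 with $m=1$ then yields
$$\|z(T)\|\le\theta^{2(1-5\Lambda)}e^{C\|z(0)\|}\|z(0)\|\le\theta e^{C\|z(0)\|}\|z(0)\| .$$
Subdividing the segment between two initial points removes the exponential factor. So $\phi_T$ is a $\theta$-contraction of $B$.

Its unique fixed point $w_*$ is fixed by every $\phi_\tau$, because these maps commute with $\phi_T$. Hence $w_*$ is the unique zero of $h$ in $B$. Iterating the contraction gives (6) with $\mathcal M=\{w_*\}$, and the last step of A.1 applies. ∎

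## C. Proofs of Section 6

### C.1. Proof of Theorem 6.1

**The MDP.** Group the first $2m$ coordinates of $w$ into blocks $w^1,\dots,w^m\in\mathbb R^2$. Block $i$ has four leaves, each of weight $\omega_i/4$, where $\omega_i\in[1/(2K),1/K]$ is chosen below. The leaves are indexed by
$$(g,g')\in\{\pm(e_1+e_2,\ e_1),\ \pm(e_2-e_1,\ e_2)\},$$
where $e_1,e_2$ are the unit vectors of the block. At such a leaf, action $\pm$ has feature $g\pm g'$ and reward $\pm6/(1-\epsilon)$.

Each remaining coordinate has one leaf of weight $1/(2K)$, with zero reward and the corresponding unit vector as the feature of both actions. One more leaf, with zero features and rewards, takes the remaining weight.

At leaf $(g,g')$, the expected sign of the action is $M=(1-\epsilon)\tanh(g'^\top w)$. The expected update there is
$$\tfrac{6}{1-\epsilon}(Mg+g')-(gg^\top+g'g'^\top)w-M(gg'^\top+g'g^\top)w .$$
Averaging over the two leaves $\pm(g,g')$ gives $6\tanh(g'^\top w)g-(gg^\top+g'g'^\top)w$. By (5), block $i$ therefore follows $\dot w^i=(\omega_i/2)f(w^i)$, where
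$$f(u)=-u+2\big(\tanh u_1-\tanh u_2,\ \tanh u_1+\tanh u_2\big)$$
is a familiar two-neuron oscillator. The other coordinates decay at rate $1/(6K)$.

The same cancellation shows that $\Sigma_w$ is diagonal, with entries $\omega_i/2$ and $1/(6K)$. So $\lambda_1\ge1/(6K)$. We may take $L=2$ and, with $v_0=0$, $\sigma^2=12m/((1-\epsilon)^2K)$. Together with $\kappa\le6$, this gives $\Lambda\le Cm$.

**The oscillator.** We have $\langle u,f(u)\rangle=\|u\|^2+o(\|u\|^2)$ near the origin. This inner product is thus positive for $0<\|u\|\le\varepsilon_0$, for some $\varepsilon_0>0$. It is negative for $\|u\|\ge4$. Writing $t_i=\tanh u_i$,
$$u_1f_2(u)-u_2f_1(u)=2\big[u_1t_1+u_2t_2+(u_1t_2-u_2t_1)\big].$$
The numbers $u_1t_2$ and $u_2t_1$ have the same sign. So their difference has absolute value at most $\max\{u_1t_1,u_2t_2\}$, and it vanishes on the axes. The displayed expression is therefore positive for $u\neq0$.

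Every nonzero solution thus stays in a compact annulus and keeps rotating around the origin, which is the only equilibrium. By the Poincaré–Bendixson theorem, it approaches a periodic orbit. All periodic orbits lie in $\varepsilon_0\le\|u\|\le4$. The return map to the positive horizontal axis is analytic on $(0,\infty)$ and its fixed points lie in $[\varepsilon_0,4]$, so there are finitely many periodic orbits.

Choose the $\omega_i$ so that $1,\omega_1/(2T_1),\dots,\omega_m/(2T_m)$ are rationally independent for every choice of $T_1,\dots,T_m$ among the finitely many periods. Almost every choice works. If all blocks of $w$ are nonzero, the sequence $\{\phi_k(w)\}_{k\in\mathbb N}$ approaches a product of $m$ periodic orbits. On this torus, $\phi_1$ acts as translation by $(\omega_i/(2T_i))_i$. By Kronecker's theorem, every forward orbit of this translation is dense. The accumulation set of $\{\phi_k(w)\}$ is nonempty, closed and mapped into itself by $\phi_1$, so it is the whole torus.

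**The run.** Suppose all blocks of $w_0$ are nonzero. Choose $0<\varepsilon\le\min\{\varepsilon_0,\min_i\|w_0^i\|\}$, and let
$$U=\{w\in B:\|w^i\|\ge\varepsilon\text{ for all }i\}.$$
By compactness, there is $\varepsilon'>0$ such that every point of $\phi_1(U)$ has all blocks of norm at least $\varepsilon+\varepsilon'$.

Apply Lemma D.1 with $T=1$. With probability tending to one as $t_0\to\infty$, we have $\sup_\tau e(\tau)\le\varepsilon'$ and $e(\tau)\to0$. The first property keeps $\bar w(k)$ in $U$ for all integers $k$, so $\Omega$ meets $U$. The second gives $\phi_1(\Omega)\subseteq\Omega$. Since $\Omega$ is closed, it contains one of the tori above. ∎

### C.2. Proof of Theorem 6.2

Let $n=K-1$, and write $w=(u,z)\in\mathbb R^n\times\mathbb R$. Define the norm $|u|=\sqrt n\max_i|u_i|$.

**The tree.** There is a set $\mathcal C\subseteq\{\pm n^{-1/2}\}^n$ of $N=\lfloor e^{n/16}\rfloor$ vectors with $|\langle c,c'\rangle|\le1/2$ for distinct $c,c'$. Indeed, by Hoeffding's inequality, $N$ independent uniform vectors fail with probability at most $N(N-1)e^{-n/8}<1$. Each $c\in\mathcal C$ has $|c|=\|c\|=1$.

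Give each finite word $c_0\dots c_{k-1}$ over $\mathcal C$ the vertex $\sum_{i<k}5^{-i}c_i$, and join it by segments to its one-letter extensions. Call the resulting rooted tree $\mathcal T$. We claim that
$$|u-v|\le5\|u-v\|\qquad(u,v\in\mathcal T).\tag{8}$$

The tree path from $u$ to $v$ consists of pieces of edges. If one endpoint is an ancestor of the other, select the two pieces nearest the root, allowing the second to be empty. Otherwise select the two pieces that meet at the vertex of the path nearest the root. Let their lengths be $l$ and $l'$.

Up to sign, the selected pieces contribute to $u-v$ either $lc+l'c'$, or $lc-l'c'$ with $c\ne c'$. In both cases the contribution has Euclidean norm at least $(l^2+l'^2-ll')^{1/2}\ge(l+l')/2$. Every other piece lies below a selected piece that is a full edge, so the other pieces have total length at most $(l+l')/4$. Thus $\|u-v\|\ge(l+l')/4$ and $|u-v|\le5(l+l')/4$, which proves (8).

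The closure of the vertex set contains $\mathcal K=\{\sum_{i\ge0}5^{-i}c_i:c_i\in\mathcal C\}$. By the same estimate, infinite words that first differ at index $k$ give points at distance at least $5^{-k}/2$. Under the uniform measure on words, a set of diameter less than $5^{-k}/2$ therefore has mass at most $N^{-k}$. The mass distribution principle gives
$$\dim_H\mathcal K\ge\log N/\log5\ge K/30 .$$

**The steering map.** A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Apply this to each coordinate on $\mathcal T$, using (8), and truncate. We obtain $\bar\Phi:\mathbb R^n\to\mathbb R^n$ that equals the identity on $\mathcal T$ and satisfies
$$|\bar\Phi(u)|\le2,\qquad|\bar\Phi(u)-\bar\Phi(v)|\le5\|u-v\| .\tag{9}$$

Choose a walk $o_0=0,o_1,o_2,\dots$ along adjacent vertices that visits every vertex infinitely often. Define edges $E_k$ and targets $v_k$ by
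$$E_{2i}=E_{2i+1}=[o_i,o_{i+1}],\qquad v_{2i}=o_i,\qquad v_{2i+1}=o_{i+1}.$$
Consecutive indices share either their edge or their target.

Put $\varepsilon_k=2^{-k}$. Let $\Psi^k(u)$ be the point obtained by projecting $u$ onto $E_k$ and then moving a distance $\varepsilon_k$ toward $v_k$, stopping at $v_k$. The two norms agree along edges, so $\Psi^k$ also satisfies (9). If $\operatorname{dist}(u,E_k)\le\varepsilon_k$, comparing both maps with the projection of $u$ gives $|\Psi^k(u)-\bar\Phi(u)|\le6\varepsilon_k$.

Define $\Phi^k$ coordinatewise by
$$\Phi^k_i=\operatorname{median}\big(\bar\Phi_i-6\varepsilon_k/\sqrt n,\ \Psi^k_i,\ \bar\Phi_i+6\varepsilon_k/\sqrt n\big).$$
Then $\Phi^k$ satisfies (9) and $|\Phi^k-\bar\Phi|\le6\varepsilon_k$. It equals $\Psi^k$ within distance $\varepsilon_k$ of $E_k$.

Set $\Phi(u,z)=\Phi^k(u)$ for $z\in[\frac34\varepsilon_k,\varepsilon_k]$, and interpolate linearly in $z$ between consecutive intervals. Set $\Phi=\Phi^0$ for $z\ge1$ and $\Phi=\bar\Phi$ for $z\le0$. We have $|\Phi^k-\Phi^{k+1}|\le9\varepsilon_k$, and the gap between their intervals has length $\varepsilon_k/4$. So $\Phi$ is $36$-Lipschitz in $z$, and
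$$|\Phi|\le2,\qquad|\Phi(w)-\Phi(w')|\le41\|w-w'\| .$$

**The MDP.** Leaf $i\le n$ has weight $1/(2n)$ and feature $\sqrt n\,e_i$ for both actions. Leaf $K$ has weight $1/2$ and feature $e_K$ for both actions. At every leaf, action $\pm$ earns $\pm4$. Let $\zeta(z)=z-z^2/250$ on $[0,1]$, extended continuously by constants. The policy is uniform at the hub, and
$$\pi_w(\pm|i)=\frac12\pm\frac{\sqrt n\,\Phi_i(w)}8\quad(i\le n),\qquad\pi_w(\pm|K)=\frac12\pm\frac{\zeta(z)}8 .$$
All probabilities lie in $[1/4,3/4]$, so we may take $L=21$. Also $\sigma=4$, $\Sigma_w=I/6$ and $\kappa\le6$, which gives the bound on $\Lambda$. By (5), when time is measured in units of $6$, the flow is
$$\dot u=\Phi(u,z)-u,\qquad\dot z=\zeta(z)-z .\tag{10}$$

**The clock.** Take $w_0=(0,1/1.1)$. Let $(u(\tau),z(\tau))$ equal $\bar w(6i)$ at each integer time $i$ and follow (10) on $[i,i+1)$. Let $J_i$ be the Euclidean size of its jump at time $i\ge1$. For $\epsilon_\alpha=1$ we have $\bar\alpha(\tau)\le(c_\alpha/t_0)e^{1-\tau/c_\alpha}$. By Lemma D.1 with $T=6$, the event
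$$\sum_{i\ge1}i^2J_i\le10^{-3}\tag{11}$$
has probability tending to one as $t_0\to\infty$. We work on this event.

Between jumps, $1/z$ increases at rate $1/250$ while $z\in(0,1]$. If $0<1/z\le1.2\,i$ just before time $i$, the jump changes $1/z$ by at most $2i^2J_i$. Induction and (11) show that $1/z(\tau)$ stays within $0.01$ of $1.1+\tau/250$ for all $\tau$.

Define the integers $l_k=275(2^k-1)$ and $l_k'=l_k+50\cdot2^k$. The estimate on $z$ and (11) give three facts.

- On $[l_k,l_k']$, we have $\Phi=\Phi^k$.
- On $[l_k',l_{k+1}]$, $\Phi$ is a convex combination of $\Phi^k$ and $\Phi^{k+1}$.
- The jumps from time $l_k$ onward have total size at most $10^{-3}\varepsilon_k$.

**The tour.** We prove that
$$\operatorname{dist}(u(l_k),E_k)\le\frac{\varepsilon_k}2\ \Longrightarrow\ \|u(l_k')-v_k\|\le\frac{\varepsilon_k}8\ \Longrightarrow\ \operatorname{dist}(u(l_{k+1}),E_{k+1})\le\frac{\varepsilon_{k+1}}2 .\tag{12}$$
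Both steps use the fact that $\dot u=\Phi-u$ does not increase the distance to a closed convex set containing $\Phi$.

For the first implication, this fact keeps $u$ within $\varepsilon_k$ of $E_k$ on $[l_k,l_k']$. So $\Phi=\Psi^k$ there. Write $u=v_k+\xi c+u^\perp$, where $c$ is the unit vector pointing from $v_k$ into $E_k$ and $u^\perp$ is orthogonal to $c$. Between jumps, $\dot u^\perp=-u^\perp$. Also $\dot\xi=-\xi$ when $\xi\le\varepsilon_k$, and $\dot\xi\le-\varepsilon_k$ otherwise.

Hence $V=\|\xi c\|+\|u^\perp\|$ satisfies $\dot V\le-\min\{V,\varepsilon_k\}$ between jumps. Initially $V\le2$, and jumps add at most $0.002\,\varepsilon_k$ in total. If $V$ stayed above $\varepsilon_k/16$, the flow would decrease it by at least $50/16>3$ over the interval, which is impossible. Once $V\le\varepsilon_k/16$, it remains below $\varepsilon_k/8$ until $l_k'$.

For the second implication, let $F$ be the edge or the single target shared by the indices $k$ and $k+1$. Then $F$ is convex and $v_k\in F\subseteq E_k\cap E_{k+1}$. Within distance $\varepsilon_{k+1}$ of $F$, both $\Phi^k$ and $\Phi^{k+1}$ take values in $F$. So on $[l_k',l_{k+1}]$,
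$$\operatorname{dist}(u,F)\le\varepsilon_k/8+10^{-3}\varepsilon_k\le\varepsilon_{k+1}/2 .$$
This proves (12).

Since $u(0)\in E_0$, induction gives $\|\bar w(6l_k')-(v_k,0)\|\to0$. Every vertex occurs infinitely often among the $v_k$, and $\Omega$ is closed. Hence $\Omega\supseteq\mathcal K\times\{0\}$. ∎

## D. Technical Lemmas

**Lemma D.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $T>0$. There is a constant $C$, independent of $t_0$, such that $\mathbb Ee(\tau)^2\le C\bar\alpha(\tau)$ for all $\tau$. Almost surely, $e(\tau)\le C\bar\alpha(\tau)^{1/5}$ for all large $\tau$. The probability that the last inequality holds for all $\tau\ge0$ tends to one as $t_0\to\infty$.*

*Proof.* Fix $m$, and consider indices $n\ge m$ with $\tau_n-\tau_m\le T+c_\alpha$. Put $z_t=w_t-\phi_{\tau_t-\tau_m}(w_m)$. The flow stays in $B$, the projection is nonexpansive, and $h$ is bounded and Lipschitz. Therefore
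$$\|z_{t+1}\|^2\le(1+C\alpha_t)\|z_t\|^2+2\alpha_t\langle z_t,H(w_t,Y_t)-h(w_t)\rangle+C\alpha_t^2 .$$

Let $u_t=(P_{w_t}\nu_{w_t})(Y_{t-1})$ and $\xi_t=\nu_{w_t}(Y_t)-u_t$. Both are bounded, and $\mathbb E[\xi_t|\mathcal F_t]=0$. The Poisson equation and $\|w_{t+1}-w_t\|\le C\alpha_t$ give
$$H(w_t,Y_t)-h(w_t)=\xi_t+u_t-u_{t+1}+O(\alpha_t).$$
We have $\|\alpha_{t+1}z_{t+1}-\alpha_tz_t\|\le C(\alpha_t-\alpha_{t+1}+\alpha_t^2)$ and $\sum_{t=m}^{n-1}\alpha_t^2\le C\alpha_m$. Summation by parts thus bounds $\sum_{t=m}^{n-1}\alpha_t\langle z_t,u_t-u_{t+1}\rangle$ by $C\alpha_m$. Since $z_m=0$,
$$\|z_n\|^2\le C\sum_{t=m}^{n-1}\alpha_t\|z_t\|^2+C\alpha_m+M_n,\qquad M_n=2\sum_{t=m}^{n-1}\alpha_t\langle z_t,\xi_t\rangle .$$

Taking expectations and applying the discrete Grönwall inequality gives $\mathbb E\|z_n\|^2\le C\alpha_m$. The martingale $M_n$ has increments bounded by $C\alpha_t$, so the maximal Azuma inequality gives
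$$\Pr\big(\max_nM_n>\alpha_m^{2/5}\big)\le\exp\big(-\alpha_m^{-1/5}/C\big).$$
Outside this event, Grönwall's inequality gives $\max_n\|z_n\|\le C\alpha_m^{1/5}$. The sum of these probabilities over $m$ is finite, and it tends to zero as $t_0\to\infty$.

Finally, suppose $\tau\in[\tau_m,\tau_{m+1})$ and $\tau+T\in[\tau_n,\tau_{n+1})$. Then $\tau_n-\tau_m$ is within $\alpha_m$ of $T$, so $e(\tau)\le\|z_n\|+C\alpha_m$. The Borel–Cantelli lemma and a union bound finish the proof. ∎

The next lemma is a form of the perturbation formula of Schweitzer (1968).

**Lemma D.2.** *Under Assumptions 4.1 and 4.2, uniformly over $w,w+z\in B$,*
$$h(w+z)-h(w)=A_wz+\mathbb E_w\big[(\ell_Y(w+z)-\ell_Y(w))\,\nu_w(Y)\big]+O(\|z\|^2).$$

*Proof.* Since $H$ is affine in its first argument,
$$h(w+z)=\mathbb E_{w+z}H(w,Y)+A_wz+O(\|z\|^2).$$
By the Poisson equation and stationarity,
$$\mathbb E_{w+z}H(w,Y)-h(w)=\mu_{w+z}^\top(P_{w+z}-P_w)\nu_w=\mu_w^\top(P_{w+z}-P_w)\nu_w+O(\|z\|^2).$$
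The two kernels differ only in how they draw the last action. So $(\mu_w^\top P_{w+z})(y)=\mu_w(y)\exp(\ell_y(w+z)-\ell_y(w))$. Expanding the exponential gives the claim. ∎

**Lemma D.3.** *Let Assumptions 4.1–4.4 hold, and let $G$ be as in B.1. For all sufficiently large $T$, every solution $w(\tau)$ in $B$ and every continuous family $Q(\tau)$ of orthogonal projectors of rank $m$ satisfy*
$$\int_0^TG(w(\tau),Q(\tau))\,d\tau\le\frac{\eta_jT}2\,(j-1+5\Lambda_j-m).$$

*Proof.* Write $\Delta(w)^2=\mathbb E_w\delta(w,Y)^2$ and $S=\operatorname{tr}(Q\Sigma_w)=\mathbb E_w\|Qx\|^2$. By (7), $\operatorname{tr}(QA_w)\le-(1-\gamma)S$. The function $Q\nu_w$ is $Z_w$ applied to $y\mapsto\delta(w,y)Qx$. The definition of $\kappa$ and Cauchy–Schwarz therefore give
$$\mathbb E_w\|Q\nu_w(Y)\|\le\kappa\,\mathbb E_w\big[|\delta(w,Y)|\,\|Qx\|\big]\le\kappa\Delta(w)\sqrt S .$$
Also, $S$ is at least the sum of the $m$ smallest eigenvalues of $\Sigma_w$, so $S\ge(m-j+1)\lambda_j$. By Young's inequality,
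$$G(w,Q)\le-(1-\gamma)S+\kappa L\Delta(w)\sqrt S\le-\frac{\eta_j}2(m-j+1)+\frac{\kappa^2L^2\Delta(w)^2}{2(1-\gamma)} .\tag{13}$$

It remains to bound the time average of $\Delta^2$. Let $v_0$ be as in the definition of $\sigma$, and put $q=x^\top(w-v_0)$ and $q'=x'^\top(w-v_0)$. Then $\delta(w,Y)=\delta(v_0,Y)-(q-\gamma q')$. Since $\mathbb E_wq^2=\mathbb E_wq'^2$,
$$2\,\mathbb E_w[q(q-\gamma q')]=(1-\gamma^2)\mathbb E_wq^2+\mathbb E_w(q-\gamma q')^2 .$$
Along the solution, it follows that
$$\begin{aligned}\frac d{d\tau}\|w-v_0\|^2&=2\,\mathbb E_w[\delta(v_0,Y)q]-(1-\gamma^2)\mathbb E_wq^2-\mathbb E_w(q-\gamma q')^2\\&\le\frac{\sigma^2}{1-\gamma^2}-\mathbb E_w(q-\gamma q')^2 .\end{aligned}$$
Integrate this and use $\Delta(w)^2\le2\sigma^2+2\,\mathbb E_w(q-\gamma q')^2$. For all large $T$, uniformly over solutions in $B$,
$$\int_0^T\Delta(w(\tau))^2d\tau\le\frac{4\sigma^2T}{1-\gamma}+2(C_\Gamma+\|v_0\|)^2\le\frac{5\sigma^2T}{1-\gamma}.$$
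Integrating (13) and substituting (3) completes the proof. ∎
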